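# Computational Limits of Extended Hazard Models for Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended hazard model contains the Cox proportional hazards and accelerated failure time models, and it underlies the DeepEH method. Its existing guarantees concern solutions of non-convex problems. We ask what can be achieved in polynomial time. Take linear risk predictors and uniform features, and let the smoothness of the unknown baseline hazard grow. The optimal rate for the survival function then tends to $n^{-1/2}$, and polynomial time suffices for this rate in both submodels. The full model behaves differently. Assuming that learning with errors is hard, we prove that its optimal polynomial-time rate tends to $n^{-1/4}$ when censoring is absent or independent of the features. When censoring depends on the features, no polynomial rate is possible in polynomial time. Thus censoring that is ignorable for the likelihood can decide whether the model can be fitted. Our algorithms need no complexity assumption and no shape constraint on the baseline. One of them attains a dimension-free polynomial rate for every feature distribution and for kernel risk predictors.

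## 1 Introduction

Clinical and reliability studies record the times at which events occur, and many of these times are right censored. A regression model for such data must be flexible enough to describe them and simple enough to be fitted. The two classical models meet the second requirement. The Cox proportional hazards (CoxPH) model has a concave log partial likelihood [5], and the accelerated failure time (AFT) model has a convex rank criterion [9]. Neither criterion involves the baseline hazard or the censoring distribution.

The extended hazard (EH) model of Etezadi-Amoli and Ciampi [8] removes the need to choose between them. Chen and Jewell [3] developed estimating equations for it, and Tseng and Shu [21] developed a kernel-smoothed likelihood. Zhong, Mueller and Wang [23] asked which assumptions of the classical models are worth keeping once neural networks are available. They proposed DeepEH, in which both EH predictors are networks, and gave convergence rates governed by intrinsic dimension. This literature suggests that the added flexibility is nearly free. Its guarantees, however, apply to a global optimizer or a suitable root, and do not say whether one can be found.

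Computational questions are better understood for single-index regression. Monotone Lipschitz links can be learned in polynomial time [13]. Other links can produce gaps between statistical and computational sample complexity [6]. The closest precedent for our lower bounds is Song, Zadik and Bruna [20], who proved that noisy periodic links are hard to learn by using continuous learning with errors (LWE) [2]. We borrow the idea of hiding a direction in an oscillation, along with the use of rejection sampling in LWE reductions [2, 7]. For incomplete data, Verchand et al. [22] give evidence of computational gaps under non-ignorable missingness, and Zilberstein et al. [24] study the optimization of truncated Cox likelihoods. We know of no earlier polynomial-time guarantee or computational lower bound for the EH model with unknown baseline.

In this paper we determine the computational cost of the EH model. The table gives the optimal exponent $r$ in an error bound $\mathrm{poly}(p)\,n^{-r}$ for the survival function, with $n$ subjects and $p$ uniform features, in the limit of increasing baseline smoothness. The optimality of the bold entries assumes that LWE is hard.

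| Model | Censoring | Unlimited time | Polynomial time |
|---|---|---|---|
| CoxPH or AFT | may depend on features | 1/2 | 1/2 |
| EH | absent, or independent of features | 1/2 | **1/4** |
| EH | may depend on features | 1/2 | **0** |

One mechanism explains both bold entries. A fast oscillation of height $\epsilon$ in the cumulative baseline hazard is, to first order, invisible to efficient algorithms. The survival function is a nonlinear function of the cumulative hazard, so the oscillation leaves a non-oscillating trace of size $\epsilon^2$. This trace becomes visible at $\epsilon\approx n^{-1/4}$. We prove that no choice of baseline can erase it, and that feature-dependent censoring can erase it exactly.

## 2 Background

Let $T$, $C$ and $X$ denote the event time, censoring time and features. The study ends at a fixed time $\tau\ge1$. We observe $n$ independent copies of $(X,O,\Delta)$, where $O=\min(T,C,\tau)$ and $\Delta=1\{O=T\}$. We write $|\cdot|$ for the Euclidean norm. The letters $M$ and $c$ denote positive constants that may change between occurrences and do not depend on $n$ or $p$.

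### 2.1 Extended Hazard Model

The EH hazard and survival functions are
$$\lambda(t|x)=\lambda_0(te^{h_1(x)})e^{h_2(x)},\qquad S(t|x)=\exp\{-e^{h_2(x)-h_1(x)}\Lambda_0(te^{h_1(x)})\},\tag{1}$$
where $\Lambda_0(u)=\int_0^u\lambda_0$. CoxPH is the case $h_1=0$, and AFT is the case $h_1=h_2$. A constant baseline leaves $h_1$ unidentified, so we take $S$ as the target and use the loss
$$\|\hat S-S\|^2=\mathbb E_X\int_0^1\{\hat S(t|X)-S(t|X)\}^2dt.$$
This is the excess integrated Brier score of $\hat S$ for a new subject.

### 2.2 Polynomial-Time Rates

An exponent $r$ is *attainable* on a class of distributions if there are an estimator and a constant $A$ such that
$$\mathbb P\big(\|\hat S-S\|\le Ap^An^{-r}\big)\ge0.9$$
for all $n$, all $p$ and all members of the class. It is *attainable in polynomial time* if a randomized algorithm can also compute $\hat S$, and evaluate it at any point, in time polynomial in $(n,p)$. Real numbers are represented with polynomially many bits. The estimator takes values in $[0,1]$ but need not have the form (1). Our lower bounds therefore cover every network architecture and training method.

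### 2.3 Learning with Errors

Draw a secret $\xi$ uniformly from $\{-1,1\}^p$. A *planted* sample is a pair $(V,W)$ with $V$ uniform on $[0,1)^p$ and
$$W=\xi^\top V+N(0,10^{-2})\pmod 1.$$
In a *null* sample, $W$ is uniform and independent of $V$. An algorithm *solves LWE* if, for all large $p$ and given independent samples of either kind, it names the kind with probability at least $2/3$.

Micciancio [15] reduced standard decisional LWE to the case of sign secrets. Gupte, Vafa and Vaikuntanathan [10] showed how to pass from modular samples to continuous ones, and the noise can always be increased. A polynomial-time solver would therefore give a polynomial-time quantum algorithm for approximating worst-case lattice problems within polynomial factors [17].

## 3 Methods

Both of our estimators use a separate quarter of the sample for each of four stages. The first stage computes the Kaplan–Meier estimator $\hat G$ of $G(t)=\mathbb P(C\ge t)$, truncated below at $e^{-2\tau}$. The other stages use the responses
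$$Y_i(t)=1\{O_i\ge t\}/\hat G(t).$$

### 3.1 Moment Estimator

Put $\rho(x)=\lambda_0(0)e^{h_2(x)}$ and $\Psi(u)=\int_0^1\lambda_0(uy)\,dy/\lambda_0(0)-1$. With $a=h_1(x)$, model (1) becomes
$$S=e^{-t\rho}R,\qquad R=e^{-Z},\qquad Z=t\rho\,\Psi(te^a).\tag{2}$$
Regard $t,a,\rho$ as independent variables, so that $(t\partial_t-\partial_a)Z=Z$. The entropy $U=R\log R-R+1\ge0$ then satisfies
$$U=1-R+(t\partial_t-\partial_a)R,\qquad (t\partial_t-\partial_a)U=Z^2e^{-Z}.\tag{3}$$
The first identity writes a nonnegative quantity of order $Z^2$ as an *affine* expression in $R$. This is why average first and second derivatives, as used in [12, 14], suffice here however much the baseline oscillates.

For features uniform on $[0,1]^p$ and baseline smoothness $s$, set
$$\varepsilon=n^{-s/(2s+2)},\qquad J=\lceil\varepsilon^{-1/(2s+6)}\rceil,\qquad \iota=1/(4spJ).$$
Let $\omega(x)=\prod_k\omega_0(x_k)$, where $\omega_0$ is a $C^2$ spline with values in $[0,1]$. It equals one on $[\iota,1-\iota]$, vanishes together with its derivative at $0$ and $1$, and satisfies $|\omega_0^{(j)}|\le M\iota^{-j}$ for $j\le2$.

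1. **Initial hazard.** Interpolate $Y_i$ by a polynomial at the points $j\varepsilon^{1/s}/s$, $0\le j\le s$. Let $\rho_i$ be minus its derivative at zero. For $h_2(x)=\beta_2^\top x$ we have
$$e^{\beta_{2k}/2}=\frac{\mathbb E[\rho(X)1\{X_k>1/2\}]}{\mathbb E[\rho(X)1\{X_k\le1/2\}]},\qquad \lambda_0(0)=\frac{\mathbb E\rho(X)}{\int e^{\beta_2^\top x}dx}.$$
Estimate the expectations using $\rho_i$, and clip them to $[1/20,6]$. Solve, and project onto the ranges in (A1) and (A2) below. This gives $\hat\beta_2$ and $\hat\rho(x)=\hat\lambda_0(0)e^{\hat\beta_2^\top x}$.

2. **Direction.** Let $P$ be the orthogonal projection onto $\hat\beta_2^\perp$. For each $t\in\{0,1/n,\dots,1\}$, average over $i$ the vectors $-Y_i(t)e^{t\hat\rho(X_i)}P\nabla\omega(X_i)$ and the matrices $Y_i(t)e^{t\hat\rho(X_i)}P\nabla^2\omega(X_i)P$. Let $\hat y$ be the longest of the resulting vectors and matrix columns. Let $\hat v$ be a unit vector parallel to it.

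3. **Regression.** Project the features onto $\mathrm{span}(\hat\beta_2,\hat v)$. Average $Y_i(t)$ over cells of side $n^{-1/4}$, and clip to $[0,1]$.

### 3.2 Laplace Estimator

The second estimator needs no knowledge of the feature distribution. Let $k$ be a positive semidefinite kernel with $k(x,x)\le1$. By *kernel regression* we mean averaged projected stochastic gradient descent for squared loss on a ball of a reproducing kernel Hilbert space. Set $\delta=n^{-1/100}$, $K=A_0^{-1}\log(1/\delta)$ and $\tau_0=3A_0$, where $A_0$ is the absolute constant in Lemma 3.

1. **Laplace transforms.** For $\theta$ in a grid of mesh $\delta/10$ on $[K,10/\delta]$, regress $\int_0^{\tau_0}e^{-\theta t}Y_i(t)dt$ on $X_i$. Use the kernel $\sum_{j=0}^{2D}k^j$ and radius $M4^D$, where $D=\lceil(\log n)/10\rceil$. Call the result $\hat L(\theta|x)$.

2. **Cells.** Take $m=\lceil\delta^{-3}\rceil$ new feature vectors as centers. Assign $x$ to the first center whose estimated transform is within $3\delta/10$ of $\hat L(\cdot|x)$ on the whole grid. Unassigned points form one further cell.

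3. **Regression.** For each $t$, regress $Y_i(t)$ on $X_i$ with the kernel $1\{x,x'\text{ share a cell}\}\{1+k(x,x')\}$ and radius $M\sqrt m$. Clip to $[0,1]$.

Step 1 uses the method of [19] for learning analytic functions of an index. Laplace inversion is severely unstable in general. We show that within one EH family it is stable up to a two-fold ambiguity, which step 3 resolves.

### 3.3 Theoretical Analysis

We use the following assumptions. Proofs are in the Appendix.

(A1) The baseline $\lambda_0:[0,\infty)\to[1/2,2]$ has $s\ge1$ continuous derivatives, each bounded by one in absolute value.

(A2) $X$ is uniform on $[0,1]^p$, and $h_j(x)=\beta_j^\top x$ with $|\beta_j|\le p^{-1/2}$ for $j=1,2$.

(A3) $T$ and $C$ are independent given $X$, and $\mathbb P(C\ge t|X)\ge e^{-2t}$ for $t\le\tau$.

(A4) $C$ is independent of $(T,X)$.

(A5) No polynomial-time algorithm solves LWE.

The scaling in (A2) ensures $|h_j|\le1$. Assumption (A3) is the usual condition under which the censoring distribution drops out of the likelihood. Assumption (A4) is stronger, and it includes $C=\infty$. We begin with benchmarks that follow from standard methods.

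**Theorem 1** *Under (A1)–(A3), the exponent $s/(2s+1)$ is attainable. In each of the CoxPH and AFT submodels, the exponent $1/2$ is attainable in polynomial time. No exponent above $1/2$ is attainable in any of these models, even with $C=\infty$.*

The next two theorems are the main results.

**Theorem 2** *Under (A1)–(A4), the moment estimator runs in polynomial time and attains the exponent*
$$r_s=\frac{s^2}{4(s+1)(s+3)}.$$

**Theorem 3** *Suppose (A5) holds, and fix any $s\ge1$ and $\tau\ge1$.*

*(a) Under (A1)–(A4), no exponent above $1/4$ is attainable in polynomial time, even with $C=\infty$.*

*(b) Under (A1)–(A3), no positive exponent is attainable in polynomial time.*

*(c) Suppose further that LWE cannot be solved in time $\exp(p^{c_0})$ for some $c_0\in(0,1/2)$. Then there is a constant $A$ with the following property. For every polynomial-time estimator and infinitely many $n$, some distribution satisfying (A1)–(A3) with $p\le(\log n)^A$ has*
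$$\mathbb P\{\|\hat S-S\|>(\log n)^{-A}\}>0.1.$$

Since $r_s\to1/4$, Theorems 1–3 establish the table in Section 1. The hard instances have $h_2=0$, so Theorem 3 also applies to the accelerated hazards model [4]. It applies as well to every DeepEH class that contains the linear predictors. This does not conflict with rates for a global optimizer at fixed $p$. It shows that low intrinsic dimension does not suffice for efficient training: in (c), the hazard depends on a single linear index.

The censoring used in (b) and (c) is regular, since $C$ itself follows an EH model satisfying (A1). Moreover, (A4) enters the proof of Theorem 2 only through the responses $Y_i$. That theorem therefore holds under (A1)–(A3) when the conditional censoring distribution is known. Such knowledge has no effect on the maximum likelihood estimator, yet it changes what can be computed.

Tractability under (A4) does not rely on uniform features or on linearity.

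**Theorem 4** *Suppose (A1) holds with $s=1$, and (A3) and (A4) hold with $\tau\ge\tau_0$. Let $X$ have any distribution, and let $h_1,h_2$ lie in the unit ball of the reproducing kernel Hilbert space of $k$. The Laplace estimator uses a number of arithmetic operations and kernel evaluations polynomial in $n$, and*
$$\mathbb P\big(\|\hat S-S\|\le Mn^{-c}\big)\ge0.9$$
*for absolute constants $M,c>0$.*

Theorem 4 covers two norm-bounded output layers on any fixed normalized neural representation, as well as normalized neural tangent kernels. With $k(x,x')=x^\top x'/p$ it contains (A2). By Theorem 3(b), no polynomial-time estimator can offer this guarantee without (A4), unless (A5) fails.

## 4 Conclusion

Merging the CoxPH and AFT models costs little statistically and a great deal computationally. For very smooth baselines, the sample size that an efficient algorithm needs for accuracy $\epsilon$ rises from about $\epsilon^{-2}$ to about $\epsilon^{-4}$. Under feature-dependent censoring it is no longer polynomial. This gives one answer to the question of which assumptions to keep. A polynomial guarantee follows from either classical relation between $h_1$ and $h_2$, or from knowledge of the censoring mechanism. No fixed degree of smoothness can replace them.

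The results have limits. The lower bounds are conditional on LWE and are worst-case statements, with hard baselines close to a constant. For finite $s$, the optimal exponent under (A4) is only located in $[r_s,1/4]$. Theorem 4 has a small exponent and requires follow-up for a constant multiple of the prediction horizon. Both estimators were designed for analysis and have not been tested on data.

## References

[1] D. Bitouzé, B. Laurent and P. Massart. A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.*, 1999.

[2] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.

[3] Y. Q. Chen and N. P. Jewell. On a general class of semiparametric hazards regression models. *Biometrika*, 2001.

[4] Y. Q. Chen and M.-C. Wang. Analysis of accelerated hazards models. *JASA*, 2000.

[5] D. R. Cox. Regression models and life-tables. *JRSS B*, 1972.

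[6] A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

[7] I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

[8] J. Etezadi-Amoli and A. Ciampi. Extended hazard regression for censored survival data with covariates: a spline approximation for the baseline hazard function. *Biometrics*, 1987.

[9] M. Fygenson and Y. Ritov. Monotone estimating equations for censored data. *Ann. Statist.*, 1994.

[10] A. Gupte, N. Vafa and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

[11] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[12] W. Härdle and T. M. Stoker. Investigating smooth multiple regression by the method of average derivatives. *JASA*, 1989.

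[13] S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

[14] K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. *JASA*, 1992.

[15] D. Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 2018.

[16] A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

[17] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.

[18] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[19] S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

[20] M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

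[21] Y.-K. Tseng and K.-N. Shu. Efficient estimation for a semiparametric extended hazards model. *Comm. Statist. Simulation Comput.*, 2011.

[22] K. A. Verchand, A. Pensia, S. Haque and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.

[23] Q. Zhong, J. Mueller and J.-L. Wang. Deep extended hazard models for survival analysis. *NeurIPS*, 2021.

[24] I. Zilberstein, I. Anagnostides, A. Kilic and T. Sandholm. Efficient learning of survival analysis models under outcome-dependent truncation and censoring. arXiv:2610.12538, 2026.

# Appendix

## A Proofs of Theorems

We write $x\lesssim y$ if $x\le Mp^My$, with $M$ depending only on $s$ and $\tau$. Bounded values of $n$ are absorbed into the constants.

Under (A3) and (A4), apply the Kaplan–Meier inequality of [1] with the roles of $T$ and $C$ exchanged. It shows that $\sqrt n\sup_{t\le\tau}\mathbb P(T\ge t)|\hat G(t)-G(t)|$ is bounded in probability, uniformly over distributions. Hence, with probability at least $0.99$,
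$$\sup_{x,\,t\le\tau}\big|\mathbb E[Y_i(t)\mid X_i=x,\hat G]-S(t|x)\big|\le Mn^{-1/2}.\tag{4}$$
Sections A.2 and A.4 condition on this event.

### A.1 Proof of Theorem 1

Censor all observations at time $1$.

**Unlimited time.** Let $\epsilon=n^{-s/(2s+1)}$. The hazards in the class have a uniform $\epsilon$-net with log-cardinality at most $M\{\epsilon^{-1/s}+p\log(3/\epsilon)\}\lesssim n\epsilon^2$. Maximize the likelihood over this net, which does not require the censoring distribution.

Let $d_H$ be the Hellinger distance between observed-data laws under the true censoring distribution. Apply Markov's inequality to the square root of the likelihood ratio. An element at distance $d_H$ from the truth has log-likelihood ratio above $-nd_H^2/2$ with probability at most $e^{-nd_H^2/4}$.

For the nearest element, each log ratio is $O(\epsilon)$ and has mean at least $-M\epsilon^2$. Their sum therefore exceeds $-Mn\epsilon^2$ with probability $0.95$. A union bound gives $d_H\lesssim\epsilon$ for the maximizer. By (A3), $d_H$ dominates a constant times the $L^2$ distance between the event densities on $[0,1]$. It therefore dominates a constant times $\|\hat S-S\|$.

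**Submodels.** Arrange half of the sample in disjoint pairs. For CoxPH and AFT respectively, use the losses
$$\Delta_11\{O_1<O_2\}\log\big(1+e^{\beta^\top(X_2-X_1)}\big),\qquad \Delta_1\{\log(O_2/O_1)+\beta^\top(X_2-X_1)\}_+ .$$
Both are convex and $\sqrt p$-Lipschitz. At the true parameter, each expected gradient is the expectation of $X_2-X_1$ times a symmetric function of $(X_1,X_2)$, so it vanishes.

Both expected losses are $c$-strongly convex on $|\beta|\le p^{-1/2}$. Indeed, $|\beta^\top(X_2-X_1)|\le1$ and $\mathrm{Cov}(X_2-X_1)=I/6$. Given the features, the indicator in the first loss has mean at least $c$. For the second loss, $\log(O_2/O_1)$ has conditional subdensity at least $c$ on $[-1,1]$ on the event $\Delta_1=\Delta_2=1$. Projected stochastic gradient descent thus gives $\mathbb E|\hat\beta-\beta|^2\le Mp/n$ [16, Lemma 1].

On the other half of the sample, put $E_i=O_ie^{\hat h_1(X_i)}$ and form the Breslow estimator
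$$\hat\Lambda_0(u)=\sum_{i:E_i\le u}\frac{\Delta_i}{\sum_j1\{E_j\ge E_i\}e^{\hat h_2(X_j)-\hat h_1(X_j)}}.$$
On this time scale the hazard is $e^{\hat h_2-\hat h_1}\{\lambda_0(u)+O(d)\}$, where $d=\max_j\|\hat h_j-h_j\|_\infty$. Let $\pi(u)=\mathbb P(E_i\ge u)$, conditionally on the first half. The risk set at $u$ is empty with probability at most $M/(n\pi(u))$. The martingale variance formula then gives
$$\mathbb E\{\hat\Lambda_0(u)-\Lambda_0(u)\}^2\le M\{d^2+1/(n\pi(u))\}.$$
For $t$ uniform on $[0,1]$, the variable $te^{\hat h_1(X)}$ has density at most $M\pi(u)$, supported in $[0,e]$. Substitution in (1) therefore gives mean squared error $\lesssim1/n$.

Finally, Le Cam's two-point bound for the constant baselines $1$ and $1+cn^{-1/2}$ excludes exponents above $1/2$. ∎

### A.2 Proof of Theorem 2

The running time is clearly polynomial. We prove the error bound with probability $0.95$ for infinitely differentiable $\lambda_0$, using only the bounds in (A1). This suffices, because one-sided mollification preserves (A1) and changes $S$ and the law of the sample arbitrarily little.

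For fixed $x$ put $f_x(t)=\Psi(te^{h_1(x)})$. Then $f_x(0)=0$, and the first $s$ derivatives of $f_x$ are bounded by $M$. Taylor's theorem and the equivalence of norms on polynomials give, on any interval $I$ of length $1/J$,
$$\sup_I|f_x'|^2\le M\Big(J^3\int_If_x^2+J^{2-2s}\Big).\tag{5}$$

**Initial hazard.** The function $S(\cdot|x)$ has $s+1$ bounded derivatives, and $\rho(x)=-\partial_tS(0|x)$. Also $\varepsilon^{-1/s}n^{-1/2}=\varepsilon$. By (4),
$$|\rho_i|\le M\varepsilon^{-1/s},\qquad |\mathbb E[\rho_i|X_i]-\rho(X_i)|\le M\varepsilon.$$
Chebyshev's inequality gives $\|\hat\rho-\rho\|_\infty\lesssim\varepsilon$ with probability $0.99$.

Condition on such a $\hat\rho$. From now on evaluate $Z,R,U$ at $(t,h_1(x),\hat\rho(x))$. Then $S^\circ=e^{-t\hat\rho}R$ satisfies $\|S^\circ-S\|_\infty\lesssim\varepsilon$. Define
$$d_j(t)=\mathbb E[\omega(X)\,\partial_a^jR],\qquad \gamma=\max_{j=1,2}\ \sup_{t\le1}|d_j(t)|.$$

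**Lemma 1** $\ \sup_{t\le1}\mathbb Ef_X(t)^2\le M(J^2\gamma+J^{-2s})$.

*Proof.* We have $U=Z^2\int_0^1ye^{-yZ}dy$ and $|Z|\le Mt$. Hence $Q(t)=t^{-2}\mathbb E[\omega U]$ is within constant factors of $\mathbb E[\omega f_X(t)^2]$. Also,
$$Z^2e^{-Z}\le2e^{|Z|}U\le(2+Mt)U.$$
The first identity in (3) gives $\mathbb E[\omega\,\partial_aU]=td_1'-d_1-d_2$. The second then gives
$$Q'(t)\le MQ(t)+t^{-3}\{td_1'(t)-d_1(t)-d_2(t)\}.$$
Multiply by $e^{-Mt}$, integrate from $t_0$, and integrate the $d_1'$ term by parts. For $t_0\le t\le1$ this yields
$$Q(t)\le MQ(t_0)+M\gamma/t_0^2.$$

Take $t_0=\vartheta/J$ with $\vartheta\le1$. For $t\le t_0$, apply (5) on $[0,1/J]$ and use $f_x(0)=0$ to obtain
$$Q(t)\le M\vartheta^2\Big(\sup_{(0,1]}Q+J^{-2s}\Big).$$
The supremum is finite. For a sufficiently small constant $\vartheta$, the last two displays give $\sup Q\le M(J^2\gamma+J^{-2s})$.

It remains to remove the weight. Put $x^{(j)}=x+j\iota(\mathbf 1-2x)$. Since $|\beta_1^\top(\mathbf 1-2x)|\le1$, the $s$th finite difference satisfies
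$$\Big|\sum_{j=0}^s(-1)^j\binom sjf_{x^{(j)}}(t)\Big|\le M\iota^s.$$
For $1\le j\le s$, the vector $X^{(j)}$ is uniform on $[j\iota,1-j\iota]^p$, so its density is at most $2\omega$. Thus $\mathbb Ef_X(t)^2\le M\,\mathbb E[\omega f_X(t)^2]+MJ^{-2s}$. ∎

**Direction.** Let $v=P\beta_1$. The projection $P$ annihilates $\nabla\hat\rho$, and $\omega$ and $\nabla\omega$ vanish on the boundary of the cube. Integration by parts therefore gives
$$-\mathbb E[R\,P\nabla\omega]=d_1(t)v,\qquad \mathbb E[R\,P\nabla^2\omega\,P]=d_2(t)vv^\top.\tag{6}$$
The left sides are Lipschitz in $t$ with constant $\lesssim J^2$. Use (4), the bound on $S^\circ-S$, Hoeffding's inequality and a union bound over the grid. With probability $0.99$, for every $t\le1$, each vector and column in (6) is within $\nu\lesssim J^2\varepsilon$ of its estimate at the nearest grid point.

All these vectors and columns are multiples of $v$, and the longest has length at least $|v|^2\gamma/\sqrt p$. Hence $|v|^2\gamma\lesssim|\hat y|+\nu$, and $\hat y$ lies within $\nu$ of the line spanned by $v$.

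Put $w=v-(v^\top\hat v)\hat v$. When $v\ne0$, the ratio $|w|/|v|$ is the sine of the angle between $v$ and $\hat v$. Thus $|w||\hat y|\le|v|\nu$. Since $|w|\le|v|$, we conclude that
$$|w|^2\gamma\lesssim J^2\varepsilon.\tag{7}$$
This also holds when $v=0$.

**Regression.** Set $\sigma(x)=w^\top x+\sqrt p\,|w|$, so that $0\le\sigma(x)\le2\sqrt p\,|w|\le2$. Let $\tilde S$ be $S^\circ$ with $h_1$ replaced by $h_1-\sigma$. Because $\beta_1-w\in\mathrm{span}(\hat\beta_2,\hat v)$, the function $\tilde S(t|\cdot)$ is $M$-Lipschitz in the projection of $x$ onto this span.

In $L^2[0,1]$, the distance between $f_x(e^{-\sigma}\cdot)$ and $f_x$ is at most $\sigma\|f_x'\|_2$. It is also at most $M\|f_x\|_2$. Summing (5) over $J$ intervals gives $\|f_x'\|_2\le MJ(\|f_x\|_2+J^{-s})$. By Lemma 1 and (7),
$$\|\tilde S-S^\circ\|\lesssim\min(J|w|,1)\,(J\gamma^{1/2}+J^{-s})\lesssim J^3\varepsilon^{1/2}+J^{-s}\lesssim n^{-r_s}.$$

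For bounded responses, a histogram with $N$ cells has mean squared error at most $MN/n$ plus that of the best piecewise constant approximation [11, proof of Theorem 4.3]. Here $N\lesssim n^{1/2}$, and $\tilde S$ varies by at most $Mn^{-1/4}$ on each cell. Integrate over $t$, and use (4) and Markov's inequality. With probability $0.99$,
$$\|\hat S-S\|\lesssim n^{-1/4}+\varepsilon+n^{-r_s}\lesssim n^{-r_s}.\qquad∎$$

### A.3 Proof of Theorem 3

Put $\beta_1=\xi/p$ and $\beta_2=0$, which satisfy (A2). Write $a=a(x)=\xi^\top x/p\in[-1,1]$ and $\Omega=8p^2$.

Call a family of functions *regular* if, for every $j\ge0$, their $j$th derivatives are bounded by $M^{j+1}(j!)^2$. The usual bump functions and cutoffs built from $e^{-1/x}$ are regular, as are their derivatives and products. The Fourier coefficients of a regular function supported in $[-2,2]$ are bounded by $Me^{-c\sqrt{|j|}}$, by repeated integration by parts.

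**Lemma 2** *Let $q$ be an efficiently sampleable distribution. Let $F(y,a)$ be complex-valued, efficiently computable, and regular in $a$ uniformly in $y$ and $p$. Suppose $0<\mu\le p^{-2}$, and that*
$$q_a(dy)=\big[1+\mu\,\mathrm{Re}\{F(y,a)e^{i\Omega a}\}\big]q(dy)$$
*is a probability distribution for $|a|\le1$. If $\log n=o(\sqrt p)$, there is a transformation of LWE samples, running in time polynomial in $(n,p)$, with the following property. Up to total variation $o(1)$, it outputs $n$ independent draws from $dx\,q_{a(x)}(dy)$ in the planted case, and from $dx\,q(dy)$ in the null case.*

*Proof.* We first produce a sample at any prescribed frequency $\Omega'\ge2\pi p^2$. Put $\ell=\Omega'/(2\pi p)\ge p$. Given $(V,W)$, draw $N$ uniformly from $\{0,\dots,\lceil\ell\rceil-1\}^p$. Repeat with new samples until $V+N\in[0,\ell)^p$. Each attempt succeeds with probability at least $1/e$.

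The vector $X=(V+N)/\ell$ is then uniform on the cube, and $\xi^\top V=\ell\,\xi^\top X$ modulo one. Put $\zeta=e^{2\pi iW+\pi^2/50}$, so that $|\zeta|\le2$. In the planted case $\mathbb E[\zeta|X]=e^{i\Omega'a(X)}$. In the null case $\mathbb E[\zeta|X]=0$.

Multiply $F(y,\cdot)$ by a regular cutoff that equals one on $[-1,1]$ and is supported in $[-2,2]$. Let $F_j(y)$ be the Fourier coefficients of the product on $[-\pi,\pi]$. Draw $j$ uniformly from $\{-p,\dots,p\}$, generate $(X,\zeta)$ at frequency $\Omega+j$, and draw $y\sim q$ independently. Accept $(X,y)$ with probability
$$\tfrac12\big[1+\mu(2p+1)\,\mathrm{Re}\{F_j(y)\zeta\}\big],$$
which lies in $[1/4,3/4]$ for large $p$.

The vector $X$ is independent of $j$. Given $(X,y)$, the acceptance probability is therefore $1/2$ in the null case. In the planted case it is
$$\tfrac12\big[1+\mu\,\mathrm{Re}\{F(y,a)e^{i\Omega a}\}\big]+O(e^{-c\sqrt p}).$$
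So $n$ accepted draws have the required law up to total variation $O(ne^{-c\sqrt p})$.

Riemann sums compute the acceptance probabilities to accuracy $1/(np)$ in polynomial time. This approximation, together with stopping after $np$ LWE samples, adds $o(1)$ to the total variation. ∎

**The baseline.** Fix a nonzero regular bump $\chi$ supported in $[-3,-2]$ and an integer $m\ge2s+3$. Put
$$\epsilon=p^{-m},\qquad \mu=\epsilon\Omega,\qquad \Phi(u)=\epsilon\,\chi(\log u)\cos(\Omega\log u),\qquad \lambda_0=1+\Phi'.$$
Then
$$\Phi'(u)=\mu\,\mathrm{Re}\{\chi_1(\log u)u^{i\Omega}\},\qquad \chi_1(y)=e^{-y}\{\chi'(y)/\Omega+i\chi(y)\},$$
and $\chi_1$ is regular uniformly in $p$. Since $\epsilon\Omega^{s+1}\to0$, both $1+\Phi'$ and $1-\Phi'$ satisfy (A1) for large $p$.

The survival function is $S_\xi(t|x)=\exp\{-t-e^{-a}\Phi(te^a)\}$. As $t$ ranges over $[0,1]$, the argument $te^a$ covers the support of $\Phi$. The Riemann–Lebesgue lemma therefore gives, for all $\xi$ and large $p$,
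$$\|S_\xi-e^{-t}\|\ge c\epsilon.\tag{8}$$

**From estimation to LWE.** Suppose Lemma 2 simulates survival data from $S_\xi$ in the planted case and from $e^{-t}$ in the null case. Suppose also that an estimator has error $o(\epsilon)$ with probability $0.9$ in both cases. Estimate $\|\hat S-e^{-t}\|^2$ by averaging over $p\epsilon^{-4}$ random points. The Monte Carlo error is $o_p(\epsilon^2)$. By (8), thresholding solves LWE in time polynomial in $(n,p)$.

Below we simulate data with unlimited follow-up. They can then be censored at $\tau$.

**Part (a).** With $C=\infty$, the conditional density of $T$ is
$$\{1+\Phi'(te^a)\}S_\xi(t|x)=e^{-t}\{1+\Phi'(te^a)-e^{-a}\Phi(te^a)+O(\mu^2)\}.$$
Without the remainder, the right side equals $e^{-t}+\partial_t\{e^{-t-a}\Phi(te^a)\}$, which is a probability density. It has the form in Lemma 2, with $q$ standard exponential and
$$F(t,a)=\{\chi_1(\log t+a)-e^{-a}\chi(\log t+a)/\Omega\}\,t^{i\Omega}.$$
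The squared Hellinger distance between the two densities is $O(\mu^4)$.

Take $n=p^{4m-9}$. Then $n\mu^4=O(1/p)$, so the simulated sample is within total variation $o(1)$ of a sample from $S_\xi$. If an exponent $r>1/4$ were attainable in polynomial time, the error bound $Ap^{A+9r-4rm}$ would be $o(p^{-m})$ for a sufficiently large fixed $m$. This contradicts (A5).

**Part (b).** Let $C$ be independent of $T$ given $X$, with conditional hazard $1-\Phi'(te^a)$. Assumption (A3) holds. The two hazards sum to $2$, so the conditional density of $(O,\Delta)$ is exactly
$$e^{-2t}\{1+(2\Delta-1)\Phi'(te^a)\}.$$
Apply Lemma 2 with $q$ the law of an exponential variable of rate $2$ and an independent fair coin, and with
$$F((t,\Delta),a)=(2\Delta-1)\chi_1(\log t+a)\,t^{i\Omega}.$$
The null law corresponds to independent standard exponential $T$ and $C$.

There is now no remainder, so $n$ may be any fixed power of $p$. Fix $m=2s+3$. For any $r>0$, a sufficiently large power gives $Ap^An^{-r}=o(\epsilon)$. This contradicts (A5).

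**Part (c).** Use the construction of (b) with $n=\lceil\exp(p^{c_0/2})\rceil$ and $A>2m/c_0$. Then $p\le(\log n)^A$ and $(\log n)^{-A}=o(\epsilon)$. If the conclusion failed, the reduction would solve LWE for all large $p$ in time $\exp\{O(p^{c_0/2})\}$. This contradicts the hypothesis. ∎

### A.4 Proof of Theorem 4

For $\eta=(a,b)\in[-1,1]^2$, write
$$S_\eta(t)=\exp\{-e^{b-a}\Lambda_0(te^a)\},\qquad L_\eta(\theta)=\int_0^\infty e^{-\theta t}S_\eta(t)\,dt.$$

**Lemma 3** *There is an absolute constant $A_0\ge3$ such that the following holds for all sufficiently large $K$. Let $\delta=e^{-A_0K}$. Suppose $\mathcal E\subset[-1,1]^2$ satisfies $\sup_{\theta\ge K}|L_\eta(\theta)-L_{\eta'}(\theta)|\le\delta$ for all $\eta,\eta'\in\mathcal E$. Then there are functions $\alpha_0,\alpha_1$, bounded by $M$, with*
$$\int_0^1\{S_\eta(t)-\alpha_0(t)-\alpha_1(t)a\}^2dt\le Me^{-2K}\qquad\text{for all }\eta=(a,b)\in\mathcal E.$$

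*Proof.* We may take $\mathcal E$ nonempty and closed.

*Reduction to one index.* We have $S_\eta(t)=1-\lambda_0(0)e^bt+O(t^2)$ on $[0,\infty)$. Hence
$$L_\eta(\theta)=\theta^{-1}-\lambda_0(0)e^b\theta^{-2}+O(\theta^{-3}).$$
Taking $\theta=\delta^{-1/3}$ shows that $b$ varies by at most $M\delta^{1/3}$ on $\mathcal E$. Since $|\partial_bS_\eta|\le1$, we may replace every $b$ by a common value. This changes each $S_\eta$ by at most $Me^{-K}$, and it replaces $\delta$ in the hypothesis by $\delta_1=M\delta^{1/3}$.

Put $z=e^{-a}$, $\rho=\lambda_0(0)e^b<6$ and $\Phi(u)=e^b\{\Lambda_0(u)-\lambda_0(0)u\}$. Then
$$S_\eta(t)=e^{-\rho t}e^{-z\Phi(t/z)},\qquad |\Phi(u)|\le5\min(u,u^2).$$

Suppose every value of $z$ in $\mathcal E$ is within $e^{-K}$ of the smallest or the largest. For $t\le1$, the map $a\mapsto S_\eta(t)$ is $M$-Lipschitz. Linear interpolation between the two extremes then proves the lemma.

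Otherwise there are values $z_1<z_2<z_3$ with both gaps at least $e^{-K}$. We show that $\int_0^e\Phi^2\le Me^{-2K}$. The lemma then holds with $\alpha_0(t)=e^{-\rho t}$ and $\alpha_1=0$.

*A positive determinant.* Let $\kappa=e^2(K+6)$, and define
$$f_u(z)=\frac{e^{-z\Phi(u)}-1+z\Phi(u)}{z},\qquad g_u(z)=ze^{-\kappa u/z},$$
$$H(u)=\det\big[\,1,\ f_u(z_i),\ g_u(z_i)\,\big]_{i=1}^3,\qquad I=\int_0^\infty H(u)u^{-3}du.$$
Since $0\le f_u\le Mu^4e^{Mu}$, each term of the integral converges absolutely for large $K$.

If $\Phi(u)=0$, then $H(u)=0$. Otherwise, with $w=\kappa u/z$,
$$f_u'(z)=\Phi(u)^2\int_0^1ye^{-yz\Phi(u)}dy,\qquad g_u'(z)=(1+w)e^{-w}.$$
For $z\in[1/e,e]$ it follows that
$$|(\log f_u')'|\le|\Phi(u)|,\qquad (\log g_u')'=\frac{w^2}{z(1+w)}\ge\frac{K+6}{2}\min(u,u^2).$$
For $K\ge6$, the function $\log(g_u'/f_u')$ thus has slope at least $\min(u,u^2)$. Now
$$H(u)=\int_{z_1}^{z_2}\!\!\int_{z_2}^{z_3}\{f_u'(z)g_u'(z')-f_u'(z')g_u'(z)\}\,dz'\,dz,$$
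and the integrand is at least $f_u'(z')g_u'(z)(z'-z)\min(u,u^2)$. Hence $H\ge0$ everywhere. For $u\le e$ we also have $f_u'\ge c\Phi(u)^2$ and $g_u'\ge e^{-e^2\kappa}$. Therefore
$$I\ge e^{-MK}\int_0^e\Phi^2.\tag{9}$$

*The determinant in terms of the transforms.* Expand
$$H(u)=\sum_{(i,j)}\{f_u(z_i)g_u(z_j)-f_u(z_j)g_u(z_i)\},$$
where $(i,j)$ runs over $(1,2),(2,3),(3,1)$. In each term of $I$ containing $g_u(z_l)$, substitute $u=yz_l$. This gives $I=\int_0^\infty e^{-\kappa y}y^{-3}B(y)\,dy$, where
$$B(y)=\sum_{(i,j)}\Big\{\frac{f_{yz_j}(z_i)}{z_j}-\frac{f_{yz_i}(z_j)}{z_i}\Big\}=\sum_{(i,j)}\frac{e^{\rho yz_iz_j}}{z_iz_j}\,(S_i-S_j)(yz_iz_j).$$
Here $S_i$ is the survival curve at $z_i$. The second equality holds because the terms $\Phi(yz_j)/z_j-\Phi(yz_i)/z_i$ sum to zero.

Let $\tilde B$ be the Laplace transform of $B$, and let $\theta\ge\kappa$. The first expression for $B$ gives $|B(y)|\le My^4e^{My}$, so $|\tilde B(\theta)|\le M\theta^{-5}$. The second gives $|\tilde B(\theta)|\le M\delta_1$, because $\theta/(z_iz_j)-\rho\ge K$. By Fubini's theorem,
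$$I=\frac12\int_\kappa^\infty(\theta-\kappa)^2\tilde B(\theta)\,d\theta\le M\int_0^\infty\theta^2\min(\delta_1,\theta^{-5})\,d\theta\le M\delta^{2/15}.$$
The constants here and in (9) do not depend on $A_0$. A sufficiently large $A_0$ therefore gives $\int_0^e\Phi^2\le Me^{-2K}$. ∎

We now analyze the estimator, censoring the data at $\tau_0$ so that all constants are absolute. We use the standard guarantee for stochastic gradient descent on convex, Lipschitz, bounded problems [18, Chapter 14]. Suppose the responses are bounded, the kernel diagonal is at most $k_*$, and the radius is $B_*$. Then kernel regression has expected excess squared loss at most $M(1+k_*B_*^2)/\sqrt n$ over the best element of the ball.

**Laplace transforms.** A change of variables gives
$$L_\eta(\theta)=e^{-a}\int_0^\infty\exp\{-\theta e^{-a}u-e^{b-a}\Lambda_0(u)\}\,du.$$
For $\theta\ge1$, this is analytic in $(a,b)$ and bounded by $2$ when $|\mathrm{Im}\,a|,|\mathrm{Im}\,b|\le1/2$. No smoothness of $\lambda_0$ is needed. This region contains the product of two Bernstein ellipses with parameter $3/2$. The tensor Chebyshev coefficients of $L_\eta(\theta)$ are therefore at most $M(2/3)^{i+j}$.

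Truncation at degree $D$ in each variable has error at most $M(2/3)^D$. The absolute coefficients of the $i$th Chebyshev polynomial sum to at most $3^i$, so those of the truncation sum to at most $M4^D$. Each monomial $h_1^ih_2^j$ with $i+j\le2D$ has norm at most one for the kernel $\sum_{l\le2D}k^l$. The truncation thus belongs to the ball used in step 1.

By (4), the responses in that step have bias at most $e^{-K\tau_0}+Mn^{-1/2}\le M\delta^3$. Writing $\eta(x)=(h_1(x),h_2(x))$, we obtain
$$\mathbb E\{\hat L(\theta|X)-L_{\eta(X)}(\theta)\}^2\le M\{(4/9)^D+D16^Dn^{-1/2}+\delta^6\}\le M\delta^6.$$
Call $x$ *good* if the error is at most $\delta/10$ at all $O(\delta^{-2})$ grid points. By Markov's inequality, the other points have expected probability at most $M\delta^2$.

**Cells.** Two good points assigned to the same center have true transforms within $8\delta/10$ on the grid. For $\theta\ge1$, each transform is $1$-Lipschitz in $\theta$ and lies in $[0,1/\theta]$. The two transforms are therefore within $\delta$ on $[K,\infty)$. So Lemma 3 applies to the good points assigned to each center.

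By Cauchy's estimate, $L_\eta(\theta)$ is $M$-Lipschitz in $\eta$. Divide $[-1,1]^2$ into $O(\delta^{-2})$ squares on each of which it varies by at most $\delta/10$. A good point is assigned whenever a good center falls in its square. If $\pi_l$ is the probability of being good and in square $l$, the unassigned good points have expected probability at most
$$\sum_l\pi_l(1-\pi_l)^m\le M\delta^{-2}/m\le M\delta.$$

**Regression.** On each center's cell that contains good points, take the function $\alpha_0(t)+\alpha_1(t)h_1(x)$ supplied by Lemma 3. Elsewhere take zero. The resulting function is bounded by $M$, and for each $t$ it lies in the ball used in step 3. Its expected squared distance from $S$ is at most $M(e^{-2K}+\delta)$. Consequently
$$\mathbb E\|\hat S-S\|^2\le M\big(e^{-2K}+\delta+m/\sqrt n\big)\le Mn^{-c},$$
and Markov's inequality gives the stated bound.

The responses $Y_i(t)$ are step functions with $O(n)$ jump times in total. Only polynomially many regressions are therefore needed. ∎
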